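\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\overline{\mathcal{C}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Simple Analysis of Conservative Exploration in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning system that replaces a trusted policy is often required to earn, at all times, nearly as much as that policy would have earned. For contextual linear bandits, Garcelon, Ghavamzadeh, Lazaric, and Pirotta (2020) showed that their algorithm CLUCB2 meets this requirement at an extra regret that does not grow with the horizon. In this paper, we give a short proof of their theorem. We view CLUCB2 as LinUCB run on the arms it currently allows, and use the regret bound on these sets twice. Against the baseline, it shows that every arm is allowed after an explicit deterministic time. Against the optimal arm, it then gives the regret. The same argument covers constraints imposed only at checkpoints.
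\end{abstract}

\section{Introduction}

Exploration has a cost, and the operator of a deployed system may accept it only if the total reward never falls much below that of the policy already in use. This requirement was formalized for multi-armed bandits by Wu et al.~\cite{wu} and for contextual linear bandits by Kazerouni et al.~\cite{kaz}. Their algorithms play either the optimistic arm or the baseline. Garcelon et al.~\cite{gar} introduced CLUCB2, which plays the most optimistic arm among all those that pass a safety test. Their main theorem states that CLUCB2 is safe and that its regret is that of LinUCB plus a term independent of the horizon.

The original proof is the only proof of that theorem that we know. Shorter analyses exist for other algorithms. Du, Wang, and Huang~\cite{du} and Yang et al.~\cite{yang} alternate between a base learner and the baseline, and count the baseline plays by maximizing over the number of exploratory rounds. The closest arguments to ours instead bound the \emph{time} at which the safety test can fail, by comparing a linearly growing budget with a sublinear regret bound. This idea appears in the adversarial analysis of Wu et al.~\cite{wu} and, recently, in the work of Deb, Ghavamzadeh, and Banerjee~\cite{deb} on conservative dueling bandits. These results do not cover CLUCB2, which may replace a rejected arm by a third arm that itself consumes budget.

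In this paper, we combine that idea with one choice of comparator: regret is measured against the best \emph{allowed} arm. It then no longer matters which kind of arm was played, and no rounds have to be classified or counted. The ingredients are not ours. The analysis of LinUCB on arbitrary action sets is due to Abbasi-Yadkori, P\'al, and Szepesv\'ari~\cite{aps}. Separating the regret within a safe set from the cost of that set is familiar from stage-wise constraints~\cite{amani}. That CLUCB2 is optimistic relative to the baseline is already noted in~\cite{gar}. Our contribution is the resulting proof. It imports only the least-squares confidence ellipsoid and Ville's inequality, and is given in full in Appendix~A.

\section{Conservative Linear Bandits}

In round $t$ the learner sees a set of arms $\A_t$, their features $\phi_a^t\in\mathbb{R}^d$, and a baseline arm $b_t\in\A_t$. It picks $a_t\in\A_t$ and receives
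\[
r_t=\mu_{a_t}^t+\eta_t,\qquad \mu_a^t=\langle\theta^\star,\phi_a^t\rangle .
\]
Conditionally on everything up to the choice of $a_t$, the noise $\eta_t$ is $\sigma^2$-subgaussian, with $\sigma>0$: the conditional mean of $e^{\gamma\eta_t}$ is at most $e^{\gamma^2\sigma^2/2}$ for every real $\gamma$. As usual, maxima over arms are taken to be attained.

\begin{assumption}\label{a1}
$\|\theta^\star\|_2\le B$, and $\|\phi_a^t\|_2\le D$ and $\mu_a^t\in[0,1]$ for all $t$ and $a$.
\end{assumption}

Write $\mu_\star^t=\max_{a\in\A_t}\mu_a^t$. The regret is $R(n)=\sum_{t\le n}(\mu_\star^t-\mu_{a_t}^t)$. Given $\alpha\in(0,1)$, the conservative constraint asks that the \emph{budget}~\cite{wu} stay nonnegative:
\begin{equation}\label{eq:constraint}
Z_t:=\sum_{i\le t}\big(\mu_{a_i}^i-(1-\alpha)\mu_{b_i}^i\big)\ge0\qquad\text{for all }t .
\end{equation}

\begin{assumption}\label{a2}
The learner knows $\mu_{b_t}^t$ in round $t$.
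\end{assumption}

\paragraph{The existing proof.}
The analysis in~\cite{gar} divides the rounds into three classes and bounds the regret of each. It examines the last round in which the optimistic arm is rejected and splits the budget at that round into two overlapping parts. It then bounds the size of two of the classes by maximizing a function of the form
\[
a_1\sqrt{x}\log(a_2x)+a_4\log(a_2x)-a_3x .
\]
Along the way it uses Freedman's inequality and two lemmas of~\cite{kaz}. None of these steps is needed below.

\section{Simplified Analysis of Conservative Exploration}

\subsection{CLUCB2}

Fix $\lambda>0$ and $\delta\in(0,1)$. Let $S_t=\{i\le t:a_i\ne b_i\}$ and $m_t=|S_{t-1}|$. The algorithm learns only from non-baseline rounds, so we set $x_i=\phi_{a_i}^i$ if $a_i\ne b_i$ and $x_i=0$ otherwise. It computes
\begin{gather*}
V_t=\lambda I+\sum_{i<t}x_ix_i^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{i<t}r_ix_i,\qquad
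\beta_t=\sigma\sqrt{d\log\frac{1+(1+m_t)D^2/\lambda}{\delta}}+\sqrt\lambda B,\\
L_t=\log\frac{3(m_t\vee1)^2}{\delta},\qquad
\psi_t=\sigma\sqrt{2m_tL_t}+\tfrac23L_t .
\end{gather*}
With $\|x\|_V=\sqrt{x^\top Vx}$, the upper and lower estimates of an arm $a\ne b_t$ are
\[
U_t(a)=\langle\widehat\theta_t,\phi_a^t\rangle+\beta_t\|\phi_a^t\|_{V_t^{-1}},\qquad
\ell_t(a)=\max\big\{0,\ \langle\widehat\theta_t,\phi_a^t\rangle-\beta_t\|\phi_a^t\|_{V_t^{-1}}\big\},
\]
and $U_t(b_t)=\mu_{b_t}^t$.\footnote{The text of~\cite{gar} prints $r_{b_t}^t$ for the baseline's index and writes the confidence ellipsoid in the norm of $V_t^{-1}$. Its proofs use $\mu_{b_t}^t$ and the norm of $V_t$, as we do.} An arm $a\ne b_t$ passes the safety test if
\begin{equation}\label{eq:test}
\Big(\sum_{i\in S_{t-1}}r_i-\psi_t\Big)+\sum_{i<t,\ i\notin S_{t-1}}\mu_{b_i}^i+\ell_t(a)\ \ge\ (1-\alpha)\sum_{i\le t}\mu_{b_i}^i .
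\end{equation}
The \emph{allowed set} $\C_t$ consists of $b_t$ and the arms that pass. CLUCB2 plays $a_t\in\arg\max_{a\in\C_t}U_t(a)$.

\subsection{Theoretical Analysis}

\begin{assumption}\label{a3}
For all $t$, $\mu_{b_t}^t\ge\mu_l>0$ and $\mu_\star^t-\mu_{b_t}^t\le\Delta_h$.
\end{assumption}

We abbreviate
\[
\eps=\alpha\mu_l,\qquad c=\sigma+\sqrt\lambda B,\qquad D_0=\max\{2D^2/\lambda,3\},\qquad \Lambda_t=\log(D_0t/\delta),
\]
and define
\[
F(t)=2\big(\sigma\sqrt{d\Lambda_t}+\sqrt\lambda B\big)\sqrt{td\Lambda_t}+d\Lambda_t,\qquad
K=\frac{256d^2c^2}{\eps^2}+\frac{64d}{\eps},\qquad
t_0=K\log^2\frac{KD_0}{\delta}.
\]
The following is an explicit form of Theorem~1 of~\cite{gar}, with the additional conclusion~(ii).

\begin{theorem}\label{thm:main}
Under Asm.~\ref{a1}--\ref{a3}, with probability at least $1-\delta^{d/2}-0.57\delta$, CLUCB2 satisfies all of the following:
\begin{itemize}
\item[(i)] the constraint~\eqref{eq:constraint} holds;
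\item[(ii)] every arm is allowed in every round $t\ge t_0$;
\item[(iii)] $R(n)\le F(n)+\Delta_ht_0$ for every $n\ge1$.
\end{itemize}
\end{theorem}

\paragraph{Discussion on the confidence level.}
The probability above is at least $1-\delta$ when $d\ge3$ and $\delta\le1/6$. For arbitrary $d$ and $\delta$, running the algorithm with $\delta^2/4$ in place of $\delta$ gives probability at least $1-\delta$ and multiplies the bound in~(iii) by at most~$4$. Nothing is lost relative to the original proof. That proof intersects two events of nominal level $1-\delta$, and so yields $1-2\delta$, whereas we obtain at least $1-1.57\delta$ for every $d\ge2$. For $d=1$ some recalibration is necessary, because the regret bound can fail with probability larger than $\delta$ (Appendix~B).

\paragraph{Discussion on the regret bound.}
The bound displayed in~\cite{gar} is
\begin{equation}\label{eq:original}
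R(n)=O\Big(\sigma d\log\Big(\frac{nD^2}{\lambda d}\Big)\sqrt n+\frac{\Delta_hd^2c^2}{\eps^2}\log^2X\Big),\qquad
X=\frac{d^2c^2\sqrt{D_0}}{\sqrt\delta\,\eps}.
\end{equation}
Its first term is an order of growth with $\sigma,\lambda,B,D,\delta$ held fixed, and logarithms are to be read as at least~$1$. Part~(iii) implies~\eqref{eq:original}. If $n\ge d^2$, then $\log n\le2\log(n/d)$, so $F(n)$ has the order of the first term. If $n<d^2$, then $R(n)\le n\le d\sqrt n$. For the second term, put $\underline c=\min\{c,1\}$. Then
\[
K\le\frac{320\,d^2c^2}{\underline c^2\eps^2}\qquad\text{and}\qquad\frac{KD_0}{\delta}\le\frac{320\,X^2}{\underline c^4}.
\]
So $\Delta_ht_0$ has the order of the second term, with a constant that depends only on $\underline c$ and is absolute when $c\ge1$. The same dependence is implicit in~\cite{gar}, whose Lemma~1 also contains a term of order $1/\eps$ with no factor~$c$.

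\section{Conservative Exploration with Checkpoints}

Garcelon et al.\ also consider requiring $Z_t\ge0$ only when $t$ is a multiple of a given integer $T$. Let $\bar t=T\lceil t/T\rceil$ be the next checkpoint. Their algorithm CLUCB2T changes the left side of~\eqref{eq:test} in two ways: it replaces the term in parentheses by its positive part, and it adds $\eps(\bar t-t)$. Our proof applies with $\bar t$ in place of $t$.

\begin{theorem}\label{thm:check}
Under Asm.~\ref{a1}--\ref{a3}, with probability at least $1-\delta^{d/2}-0.57\delta$, CLUCB2T has $Z_{kT}\ge0$ for all $k$, and $R(n)\le F(n)+\Delta_hT\lfloor t_0/T\rfloor$ for all $n\ge1$.
\end{theorem}

In particular, the conservative term vanishes as soon as $T>t_0$.

\section{Conclusion}

CLUCB2 has sublinear regret against the best allowed arm. Since the baseline is always allowed, the budget grows linearly, and after time $t_0$ the safety test rejects nothing. Linearity enters only through the confidence intervals and the regret bound on the allowed sets. It would be natural to apply the argument to other reward models in which both are available.

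\section*{Appendix A: Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

Define the accumulated noise and the regret against the best allowed arm:
\[
N_t=\sum_{i\in S_{t-1}}\eta_i,\qquad g_t=\max_{a\in\C_t}\mu_a^t-\mu_{a_t}^t\in[0,1],\qquad G_t=\sum_{i\le t}g_i .
\]
We need two standard facts, proved below. Neither depends on how the allowed sets are chosen.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta^{d/2}-0.57\delta$, the following event $\E$ occurs: for all $t$,
\[
\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t\qquad\text{and}\qquad-2\psi_t\le N_t\le\psi_t .
\]
\end{lemma}

\begin{lemma}\label{lem:ucb}
On $\E$, $G_t\le F(t)$ for all $t\ge1$.
\end{lemma}

Work on $\E$, where $0\le\ell_t(a)\le\mu_a^t$ by Cauchy--Schwarz. In terms of the budget, the test~\eqref{eq:test} reads
\begin{equation}\label{eq:test2}
Z_{t-1}+N_t-\psi_t+\ell_t(a)\ \ge\ (1-\alpha)\mu_{b_t}^t .
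\end{equation}

\emph{(i)} If $a_t=b_t$, then $Z_t\ge Z_{t-1}$. Otherwise $a_t$ satisfies~\eqref{eq:test2}, and $N_t\le\psi_t$ and $\ell_t(a_t)\le\mu_{a_t}^t$ give $Z_t\ge0$. Since $Z_0=0$, the claim follows by induction.

\medskip
\emph{(ii)} The baseline is always allowed, so $\mu_{a_i}^i\ge\mu_{b_i}^i-g_i$ for every $i$, and hence $Z_{t-1}\ge\eps(t-1)-G_t$. If some arm fails~\eqref{eq:test2} in round $t$, then also $Z_{t-1}<3\psi_t+1-\alpha\le3\psi_t+1-\eps$. Therefore
\begin{equation}\label{eq:key}
\eps t\ <\ G_t+3\psi_t+1\ \le\ 8d\Lambda_t(c\sqrt t+1).
\end{equation}
The last step uses $G_t\le F(t)\le d\Lambda_t(2c\sqrt t+1)$ and $\psi_t\le\Lambda_t(2c\sqrt t+\frac43)$, which hold because $\Lambda_t\ge1$ and $L_t\le2\Lambda_t$.

It remains to see that~\eqref{eq:key} forces $t<t_0$. Divide by $\eps$ and use $8dc\Lambda_t\sqrt t/\eps\le t/2+32(dc\Lambda_t/\eps)^2$. This gives $t<Ky^2$ with $y=\Lambda_t/2$. Since $y^2\le e^y$,
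\[
e^{2y}=D_0t/\delta<(KD_0/\delta)\,e^{y}.
\]
Thus $y<\log(KD_0/\delta)$, and $t<Ky^2<t_0$.

\medskip
\emph{(iii)} We have $R(n)=G_n+\sum_{t\le n}\big(\mu_\star^t-\max_{a\in\C_t}\mu_a^t\big)$. Each summand is at most $\Delta_h$ because $b_t\in\C_t$, and is zero for $t\ge t_0$ by~(ii). Lemma~\ref{lem:ucb} bounds $G_n$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Theorem~2 of~\cite{aps} states the following for any predictable sequence $(x_i)$, conditionally $\sigma^2$-subgaussian noise, $\|\theta^\star\|_2\le B$, and $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $t$,
\[
\|\widehat\theta_t-\theta^\star\|_{V_t}\le\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta')}+\sqrt\lambda B .
\]
Take $\delta'=\delta^{d/2}$. Since $V_t\preceq(\lambda+m_tD^2)I$, the right side is at most $\beta_t$.

For each real $\gamma$, the process $\exp(\gamma N_t-\gamma^2\sigma^2m_t/2)$ is a nonnegative supermartingale starting at~$1$. By Ville's inequality~\cite{ville}, such a process ever reaches $e^z$ with probability at most $e^{-z}$. For $m\ge1$ and $z>0$, the choice $\gamma=\pm\sqrt{2z/m}/\sigma$ gives, for each sign,
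\[
\mathbb{P}\big(\exists t:\ m_t=m\ \text{ and }\ \pm N_t\ge\sigma\sqrt{2mz}\big)\le e^{-z}.
\]
Take $z=\log(3m^2/\delta)$ for the plus sign and four times this value for the minus sign. Summed over $m\ge1$, these probabilities total at most $\frac{\pi^2}{6}(\frac13+\frac1{81})\delta<0.57\delta$. Finally, $N_t=0$ when $m_t=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
This is the usual optimism and determinant argument~\cite{aps}, arranged to hold for every $\lambda>0$. Let $w_i=\|x_i\|_{V_i^{-1}}$. On $\E$, every $a\in\C_i$ satisfies
\[
\mu_a^i\le U_i(a)\le U_i(a_i)\le\mu_{a_i}^i+2\beta_iw_i .
\]
This includes the cases $a=b_i$ and $a_i=b_i$, since $U_i(b_i)=\mu_{b_i}^i$. Hence $g_i\le2\beta_iw_i$. As $g_i\le1$, we get $(1+w_i^2)g_i\le2\beta_iw_i+w_i^2$, and so
\[
g_i\le2\beta_i\sqrt{u_i}+u_i,\qquad\text{where}\quad u_i:=\frac{w_i^2}{1+w_i^2}\le\log(1+w_i^2)=\log\frac{\det V_{i+1}}{\det V_i}.
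\]
Because $1+tD^2/\lambda\le D_0t$, we have $\sum_{i\le t}u_i\le\log\det(V_{t+1}/\lambda)\le d\Lambda_t$, and $\beta_i\le\sigma\sqrt{d\Lambda_t}+\sqrt\lambda B$ for $i\le t$. By Cauchy--Schwarz, $\sum_{i\le t}\sqrt{u_i}\le\sqrt{td\Lambda_t}$. Summing the bounds on $g_i$ gives $G_t\le F(t)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:check}}

Both lemmas apply unchanged, and we work on $\E$. Let $W_t=Z_t+\eps(\bar t-t)$, so that $W_0=0$. If $a_t=b_t$, then $W_t\ge W_{t-1}$, because the budget gains at least $\eps$ while $\bar t-t$ drops by at most~$1$. Otherwise $a_t$ passes the test. The positive part in the test is at most $\sum_{i\in S_{t-1}}\mu_{a_i}^i$, since $N_t\le\psi_t$ and the means are nonnegative, and so $W_t\ge0$. By induction $W_t\ge0$ for all $t$, and $W_t=Z_t$ at checkpoints.

Taking a positive part can only make the test easier to pass. A rejection in round $t$ therefore gives~\eqref{eq:key} with $\eps(\bar t-t)$ added on the left. The right side is increasing in $t$, so $\eps\bar t<8d\Lambda_{\bar t}(c\sqrt{\bar t}+1)$. As before, this forces $\bar t<t_0$, whence $t\le T\lfloor t_0/T\rfloor$. The regret bound follows as in~(iii). \qed

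\section*{Appendix B: The Confidence Level in Dimension One}

This example is not used in the proofs. It shows that, for $d=1$, the algorithm run with parameter $\delta$ need not have sublinear regret with probability $1-\delta$.

Take $\theta^\star=B=D=\sigma=1$, $\lambda=1/2$, and standard Gaussian noise. There are two arms: the baseline, with feature $1/2$, and an optimal arm, with feature~$1$. The optimal arm starts with index at least~$1$, so it is played once the budget is large enough. If the noise of that first play is $\eta$, its index becomes
\[
\tfrac23(1+\eta)+\sqrt{2/3}\,\beta,\qquad\beta=\sqrt{\log(5/\delta)}+1/\sqrt2 .
\]
This is below $1/2$ when $\eta<-\frac14-\sqrt{3/2}\,\beta$. As $\delta\to0$, that event has probability $\delta^{3/4+o(1)}$, which exceeds $\delta$. Baseline rounds do not change the index, so on this event the baseline is played forever and the regret is linear.

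\end{document}
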